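# A SHORT PROOF FOR EL-WEIGHTED M-ESTIMATES IN CONVEX MINIMIZATION – AN AVERAGING APPROACH

Claude

*Autonomous unpublished manuscript*

Let $\hat\theta_n$ minimize a convex criterion in which i.i.d. observations carry the empirical likelihood (EL) weights of a constraint $E(u(Z))=0$, where $u(Z)$ has a finite, nonsingular covariance matrix. Suppose the criterion is differentiable in quadratic mean at the true parameter, and its mean has a positive definite quadratic expansion there. Tan and Peng proved that $\hat\theta_n$ is then asymptotically linear and normal, with asymptotic covariance no larger than that of the unweighted estimate. We give a short, self-contained proof of their theorem with no added assumptions. Exact identities and the Cauchy–Schwarz inequality take the place of an expansion of the weights. An average over a ball takes the place of the uniform convergence theorem for convex functions.

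*AMS 2000 subject classifications:* Primary 62G05; secondary 62G20.

*Keywords and phrases:* convex criterion, empirical likelihood, M-estimate, side information, stochastic expansion.

## 1. Introduction.

Owen [9] developed empirical likelihood as a source of nonparametric confidence regions, and Qin and Lawless [12] showed that it also yields efficient point estimates. When the side information does not involve the parameter, the EL-weights can be computed once and then inserted into any estimation procedure. Zhang [16] did so for M-estimates and quantiles, Tang and Leng [14] for quantile regression, and Wang and Peng [15] for linear functionals and structural equation models. Bravo [2] treated M-estimates with generalized EL-weights. Tan and Peng [13] covered convex criteria under the weak conditions that Hjort and Pollard [6] had found for the unweighted case. Their main result, Theorem 2.1 of [13], is the subject of this article.

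We first describe the estimator. Let $Z,Z_1,Z_2,\dots$ be i.i.d. with values in a measurable space $\mathscr Z$, and write $a^{\otimes2}=aa^\top$. The side information has the following form.

**(K)** A known measurable function $u:\mathscr Z\to\mathbb R^d$ satisfies $E(u(Z))=0$, and $W_u=E(u(Z)^{\otimes2})$ is finite and positive definite.

With $u_j=u(Z_j)$, the EL-weights are

$$\pi_{nj}=\frac1n\,\frac1{1+\zeta_n^\top u_j},\qquad j=1,\dots,n,\tag{1.1}$$

where $\zeta_n$ makes all the denominators positive and solves

$$\frac1n\sum_{j=1}^n\frac{u_j}{1+\zeta^\top u_j}=0.\tag{1.2}$$

The parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^k$. The criterion $m(z,\vartheta)$ is real-valued and measurable in $z$. It is defined for $\vartheta$ in an open convex set $\Theta_0\supset\Theta$, for instance $\Theta_0=\mathbb R^k$. The estimate $\hat\theta_n$ is a minimizer over $\Theta$ of

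$$\mathbb M_n(\vartheta)=\sum_{j=1}^n\pi_{nj}\,m(Z_j,\vartheta).$$

The proof in [13] imports two results. The first is a theorem of Peng [10], which gives the existence of $\zeta_n$, a linear approximation to it, and an expansion of weighted averages whose error is bounded through fourth sample moments. The second is the Basic Corollary of [6]. It rests on the convexity lemma, by which pointwise convergence in probability of convex functions is uniform on compact sets; see Andersen and Gill [1] and Pollard [11]. That lemma also underlies recent work on convex M-estimation, such as Brunel [3].

Our proof uses neither result, for three reasons.

1. The weighted mean of $u$ is exactly zero. We may therefore replace the score by its residual from regression on $u$, and weighting this residual has no first-order effect. Only the order of $\zeta_n$ is needed.
2. The vector $(n\pi_{nj})_j$ lies within Euclidean distance $O_p(1)$ of $(1,\dots,1)$. One application of the Cauchy–Schwarz inequality then removes the weights from the remainder.
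3. The minimizers of a convex function can be located from its *integrated* distance to a quadratic. Expectation commutes with an integral, unlike with a supremum, so the assumed moment bounds apply directly.

Beyond calculus and basic integration theory, we use only the law of large numbers, the central limit theorem and the continuity of convex functions on open sets.

Several ingredients are borrowed. The rescaled criterion and its decomposition are those of [6, 13]. The order of $\zeta_n$ goes back to [9], and we derive it by maximizing the dual function over a small ball, as in Newey and Smith [8]. Passing to regression residuals is familiar from survey calibration (Deville and Särndal [4]), and the resulting expansion (3.3) is known; see [15, Theorem 2.1]. Lemma 3.2 is an averaged form of the line segment argument in [6, Lemma 2]. It is in the spirit of the classical local bounds for a convex function in terms of its integral (Evans and Gariepy [5, Section 6.3]).

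Section 2 states the theorem and illustrates its conditions in quantile regression. Section 3 gives the complete proof.

## 2. The main result.

The following is the theorem of Tan and Peng. Its proof is in Section 3.

**Theorem 2.1.** *Assume (K), and let $m(z,\cdot)$ be convex for every $z$. Let $D:\mathscr Z\to\mathbb R^k$ be measurable, with $E(D(Z))=0$ and $K=E(D(Z)^{\otimes2})$ finite. Define $R$ by*

$$m(z,\theta+t)-m(z,\theta)=D(z)^\top t+R(z,t).\tag{2.1}$$

*Suppose that, for a symmetric positive definite matrix $H$, as $t\to0$,*

$$E(R(Z,t))=\tfrac12t^\top Ht+o(\|t\|^2),\qquad \operatorname{Var}(R(Z,t))=o(\|t\|^2).\tag{2.2}$$

*Then, with probability tending to one, the weights (1.1) exist and $\mathbb M_n$ attains its minimum over $\Theta$. Every estimator $\hat\theta_n$ that minimizes $\mathbb M_n$ over $\Theta$ with probability tending to one satisfies*

$$\hat\theta_n=\theta-H^{-1}\frac1n\sum_{j=1}^n\big(D(Z_j)-C(D)W_u^{-1}u(Z_j)\big)+o_p(n^{-1/2}),\tag{2.3}$$

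*where $C(D)=E(D(Z)u(Z)^\top)$. In particular, $\hat\theta_n$ is $\sqrt n$-consistent, and*

$$\sqrt n(\hat\theta_n-\theta)\Longrightarrow\mathscr N(0,\Sigma),\qquad \Sigma=H^{-1}\big(K-C(D)W_u^{-1}C(D)^\top\big)H^{-1}.$$

We have spelled out the definitions of $K$ and $C(D)$, which are implicit in [13]. The statement there also takes the covariance matrix of $D(Z)$ to be nonsingular and presupposes a minimizer. Neither is required here.

**Quantile regression.** Let $Z=(X,Y)$, $0<p<1$ and $m(z,b)=(y-b^\top x)(p-\mathbf 1[y\le b^\top x])$. Suppose that $\varepsilon=Y-\theta^\top X$ satisfies $P(\varepsilon\le0\mid X)=p$ and has, given $X=x$, a continuous density $g_x$ bounded by a constant free of $x$. Suppose also that $E\|X\|^2<\infty$ and that $H=E(g_X(0)X^{\otimes2})$ is positive definite.

Take $D(Z)=X(\mathbf 1[\varepsilon\le0]-p)$. Integrating the derivative of the loss gives the identity of Knight [7],

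$$R(Z,t)=\int_0^{t^\top X}\big(\mathbf 1[\varepsilon\le v]-\mathbf 1[\varepsilon\le0]\big)\,dv.$$

Consequently,

$$E(R(Z,t)\mid X)=(t^\top X)^2\int_0^1(1-v)\,g_X(v\,t^\top X)\,dv,\qquad R(Z,t)^2\le\|t\|^2\|X\|^2\,\mathbf 1\big[|\varepsilon|\le\|t\|\|X\|\big].$$

Dominated convergence yields both parts of (2.2). Under (K), the theorem therefore applies with $K=p(1-p)E(X^{\otimes2})$. Quantiles are the case $X=1$.

## 3. Details of the proofs.

We begin with two lemmas, one on the weights and one on convex functions. Sums and maxima run over $j=1,\dots,n$, and $\|\cdot\|$ is the Euclidean norm. Put $w_j=n\pi_{nj}$. When (1.2) does not have a unique solution with positive denominators, set $\zeta_n=0$.

**Lemma 3.1.** *Under (K), with probability tending to one, (1.2) has a unique solution with positive denominators. Moreover, $\zeta_n=O_p(n^{-1/2})$ and $\max|w_j-1|=o_p(1)$.*

**Proof.** Let $2\lambda$ be the least eigenvalue of $W_u$. Put $\bar u=n^{-1}\sum u_j$ and $\rho=4\|\bar u\|/\lambda+1/n$, so that $\rho=O_p(n^{-1/2})$. For each $\eta>0$,

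$$P\big(\max\|u_j\|^2>\eta n\big)\le\eta^{-1}E\big(\|u_1\|^2\,\mathbf 1[\|u_1\|^2>\eta n]\big)\to0.$$

Hence $\rho\max\|u_j\|=o_p(1)$. By this and the law of large numbers, the event

$$\rho\max\|u_j\|<1,\qquad n^{-1}\sum u_j^{\otimes2}-\lambda I_d\ \text{ is positive definite}$$

has probability tending to one.

On this event, $L(\zeta)=n^{-1}\sum\log(1+\zeta^\top u_j)$ is strictly concave on its open convex domain, and that domain contains the ball $\|\zeta\|\le\rho$. Since $\log(1+x)\le x-x^2/4$ for $|x|<1$,

$$L(\zeta)\le\rho\|\bar u\|-\lambda\rho^2/4<0=L(0)\qquad\text{when }\|\zeta\|=\rho.$$

So $L$ has a critical point inside the ball, and by strict concavity it has no other. Equation (1.2) says that $\nabla L=0$, so this point is $\zeta_n$. The remaining claims follow from $\|\zeta_n\|\le\rho$ and $\max|\zeta_n^\top u_j|\le\rho\max\|u_j\|$. □

The second lemma is deterministic. Let $\|\cdot\|_*$ be any norm on $\mathbb R^k$. Write $B(a,r)$ for its closed ball with center $a$ and radius $r>0$, and $\omega$ for the volume of $B(0,1)$.

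**Lemma 3.2.** *Let $f(s)=\|s-a\|_*^2+e(s)$ be a real convex function on an open convex set $S\supset B(a,4r)$. If*

$$J:=\int_{B(a,4r)}|e(s)|\,ds<2^{-k}\omega r^{k+2},\tag{3.1}$$

*then $f(y)>\min_{B(a,r)}f$ for every $y\in S$ outside $B(a,6r)$.*

**Proof.** We may take $a=0$. Suppose some $y\in S$ has $\|y\|_*>6r$ and $f(y)\le\min_{B(0,r)}f$. Move the ball $B(0,r)$ toward $y$ by the map

$$Tx=(1-\alpha)x+\alpha y,\qquad\alpha=3r/\|y\|_*<1/2.$$

For $x\in B(0,r)$, convexity gives $f(Tx)\le f(x)$, and the triangle inequality gives $2r\le\|Tx\|_*\le4r$. Therefore

$$3r^2\le\|Tx\|_*^2-\|x\|_*^2\le e(x)-e(Tx).$$

Integrate over $B(0,r)$. The Jacobian of $T$ is $(1-\alpha)^k>2^{-k}$, so $3\omega r^{k+2}\le(1+2^k)J$. This contradicts (3.1). □

**Proof of Theorem 2.1.** By Lemma 3.1 we may work on the event where $\zeta_n$ solves (1.2). There $w_j>0$, and

$$\sum w_ju_j=0,\qquad w_j-1=-w_ju_j^\top\zeta_n,\qquad\sum w_j=n.\tag{3.2}$$

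The first two identities restate (1.2) and (1.1), and together they give the third. Set

$$U_n=n^{-1/2}\sum w_jD(Z_j),\qquad \xi_j(s)=R(Z_j,n^{-1/2}s)-\frac{s^\top Hs}{2n},\qquad e_n(s)=\sum w_j\xi_j(s).$$

By (2.1) and (3.2), the convex function $\Delta_n(s)=n\big(\mathbb M_n(\theta+n^{-1/2}s)-\mathbb M_n(\theta)\big)$, defined on $\sqrt n(\Theta_0-\theta)$, satisfies

$$\Delta_n(s)=U_n^\top s+\tfrac12s^\top Hs+e_n(s).$$

*The linear term.* The residuals $\psi_j=D(Z_j)-C(D)W_u^{-1}u_j$ are i.i.d., centered and square-integrable, with $E(\psi_1u_1^\top)=0$. By Lemma 3.1 and the law of large numbers,

$$\Big\|\frac1n\sum w_j\psi_ju_j^\top\Big\|\le\Big\|\frac1n\sum\psi_ju_j^\top\Big\|+\max|w_j-1|\cdot\frac1n\sum\|\psi_j\|\|u_j\|=o_p(1).$$

The first two identities in (3.2) now give

$$\begin{aligned}U_n=n^{-1/2}\sum w_j\psi_j&=n^{-1/2}\sum\psi_j-\Big(\frac1n\sum w_j\psi_ju_j^\top\Big)\sqrt n\,\zeta_n\\&=n^{-1/2}\sum\psi_j+o_p(1).\end{aligned}\tag{3.3}$$

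*The remainder.* By (3.2) and Lemma 3.1,

$$\chi_n^2:=\sum(w_j-1)^2\le\max w_j^2\cdot\|\zeta_n\|^2\sum\|u_j\|^2=O_p(1).$$

Writing $w_j=1+(w_j-1)$ and applying the Cauchy–Schwarz inequality, we obtain

$$|e_n(s)|\le(1+\chi_n)V_n(s),\qquad V_n(s)=\Big|\sum\xi_j(s)\Big|+\Big(\sum\xi_j(s)^2\Big)^{1/2}.$$

The weights do not appear in $V_n$, and the $\xi_j(s)$ are i.i.d. So each of the two terms of $V_n(s)$ has second moment at most

$$n\operatorname{Var}(\xi_1(s))+\big(nE(\xi_1(s))\big)^2.$$

By (2.2) with $t=n^{-1/2}s$, this bound tends to zero uniformly for $s$ in any fixed ball $B$. Also, $V_n$ is jointly measurable, being measurable in the data and continuous in $s$. Tonelli's theorem gives $E\int_BV_n(s)\,ds\to0$, and hence

$$\int_B|e_n(s)|\,ds=o_p(1)\qquad\text{for every fixed ball }B.\tag{3.4}$$

*The minimizer.* Choose the norm $\|s\|_*=(s^\top Hs/2)^{1/2}$ and put $a_n=-H^{-1}U_n$. Completing the square gives

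$$f_n(s):=\Delta_n(s)+\|a_n\|_*^2=\|s-a_n\|_*^2+e_n(s).$$

Fix $r,\eta>0$. By (3.3), $a_n=O_p(1)$, so some fixed ball $B$ contains $B(a_n,6r)$ with probability at least $1-\eta-o(1)$. For large $n$, we have $B\subset\sqrt n(\Theta-\theta)$. By (3.4), the hypotheses of Lemma 3.2 then hold for $f_n$ and $a_n$, together with $B(a_n,6r)\subset B$, with probability at least $1-\eta-o(1)$.

On that event, the continuous function $f_n$ attains its minimum over the compact ball $B(a_n,6r)$, and by the lemma all its values outside this ball are strictly larger. Thus $\mathbb M_n$ attains its minimum over $\Theta$, and every minimizer $\vartheta$ satisfies $\|\sqrt n(\vartheta-\theta)-a_n\|_*\le6r$. Since $r$ and $\eta$ are arbitrary, a minimizer exists with probability tending to one, and

$$\sqrt n(\hat\theta_n-\theta)=-H^{-1}U_n+o_p(1).$$

With (3.3), this is (2.3). The normal limit follows from the central limit theorem, because $E(\psi_1^{\otimes2})=K-C(D)W_u^{-1}C(D)^\top$. □

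## References.

[1] Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

[2] Bravo, F. (2010). Efficient M-estimators with auxiliary information. *J. Statist. Plann. Inference* **140**, 3326–3342.

[3] Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

[4] Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87**, 376–382.

[5] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton.

[6] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, University of Oslo. arXiv:1107.3806.

[7] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26**, 755–770.

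[8] Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

[9] Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90–120.

[10] Peng, H. (2014). Efficient estimation in models with side information: an easy empirical likelihood approach. Manuscript, as quoted in [13, Theorem 4.1].

[11] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

[12] Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

[13] Tan, F. and Peng, H. Improved M-estimates in convex minimization – an easy empirical likelihood approach. Manuscript, Indiana University Purdue University Indianapolis. A version appears in the 2014 *JSM Proceedings*, American Statistical Association.

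[14] Tang, C. Y. and Leng, C. (2012). An empirical likelihood approach to quantile regression with auxiliary information. *Statist. Probab. Lett.* **82**, 29–36.

[15] Wang, S. and Peng, H. (2023). Improving estimation efficiency in structural equation models by an easy empirical likelihood approach. arXiv:2301.09704.

[16] Zhang, B. (1995). M-estimation and quantile estimation in the presence of auxiliary information. *J. Statist. Plann. Inference* **44**, 77–94.
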